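# On the Price of Conditional Unbiasedness in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditionally on the decision reached by a bandit experiment, sample means are typically exaggerated in the direction of that decision. Shin, Ramdas and Rinaldo (2020) explained this by a monotonicity property and asked for debiasing methods that account for stopping and selection. We determine what such debiasing costs. Suppose that the last batch of an arm before the decision has size $b$, and that $m$ fresh rewards are drawn afterwards. For monotone decisions, a permutation estimator is exactly conditionally unbiased for every reward distribution. Under a fourth moment, its variance is of order $1/\sqrt{m(m+b)}$ times an explicit design factor. For Gaussian sequential tests with any slowly varying boundary, no conditionally unbiased estimator improves on this rate, even one tailored to the true mean. The total sample size does not enter. In particular, a long fully sequential test is worth no more than three fresh observations.

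## 1. Introduction

An adaptive experiment usually ends with a decision, and an estimate is reported because of that decision. The relevant bias is then the bias conditional on the decision.

In the stochastic multi-armed bandit (MAB) model, much is known about the sign and size of the marginal bias (Nie et al., 2018; Shin et al., 2019; Wang et al., 2026). Marginally unbiased estimation after stopping goes back to Blackwell (1947). Shin et al. (2020) determined the sign of the conditional bias for monotone decisions. They left open how to remove it, and whether monotonicity helps.

Consider their example of several prototypes of an online service. Each is launched once its cumulative revenue crosses a boundary. We can estimate a launched prototype's mean without bias by observing $m$ new users, at variance $\sigma^2/m$. This discards the experiment, which may have involved far more than $m$ users. We show that the amount that can be recovered is governed by the size $b$ of the last batch alone. The optimal variance is of order
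$$\frac{\sigma^2}{\sqrt{m(m+b)}}.\tag{1}$$

Our contributions are as follows.

- **An upper bound.** Theorem 2 attains (1), up to an explicit design factor, under arbitrary adaptive sampling and without a parametric model. A single fresh draw can suffice for consistency. Monotonicity is essential (Proposition 3).
- **A lower bound at each instance.** Theorem 4 shows that (1) cannot be improved for any slowly varying stopping boundary. For linear boundaries, even a partial correction of the bias costs a variance of order $\sigma^2/(m+b)$ (Proposition 5).
- **Applications.** We obtain the optimal rate for group sequential tests, and guarantees for sequential halving and batched bandits.

Rao–Blackwellizing fresh data given a selection event is due to Cohen and Sackrowitz (1989). The idea was developed by Pepe et al. (2009) and Stallard and Kimani (2018), and Shah and Li (2026) study the cost of unbiased holdout evaluation after fixed-sample selection. Our estimator belongs to this family. What is new is its variance bound for arbitrary monotone decisions and reward laws.

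On the negative side, unbiased estimation without fresh data is known to be impossible in fixed-sample selection problems (Stallard et al., 2008). Chen and Andrews (2023) show that last-batch inference is optimal when the design is unrestricted and one conditions on the stopping time, assignment probabilities and target. Our lower bound holds for a single known design, conditioning only on a binary decision. It does not follow from the leftover Fisher information of Fithian et al. (2014), which can be of the order of the full sample size here.

Section 2 sets up the model, Section 3 states the main results, Section 4 gives applications, and Section 5 concludes. Proofs are in the Appendix.

## 2. The Batched Multi-Armed Bandit Model

### 2.1 Sampling, Stopping and Choosing

Fix an arm $k$ with reward law $P$, mean $\mu$ and variance $\sigma^2$. The experiment runs in rounds, and $\mathcal F_j$ is the history after round $j$. Based on $\mathcal F_{j-1}$, the algorithm decides how many rewards to draw from each arm in round $j$. Arm $k$ receives a batch $B_j$ of $b_j\ge0$ i.i.d. rewards. Fully sequential algorithms have $b_j\le1$.

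Let $H_j$ collect the past, the other arms' rewards in round $j$, and that round's external randomness. Given $H_j$, the batch $B_j$ is still i.i.d. from $P$.

A *decision event* is a disjoint union $C=\bigcup_jC_j$ with $C_j\in\mathcal F_j$ and $\mathbb P(C)>0$. Here $C_j$ is the event that the decision, such as selecting or eliminating arm $k$, is made in round $j$. We write
$$J=j\text{ on }C_j,\qquad \mathbf 1(C_j)=a_j(H_j,B_j),\qquad p_j=\mathbb P(C_j\mid\mathcal F_{j-1}).$$
The decision rules $a_j$ are known to the analyst.

### 2.2 Conditionally Unbiased Estimators

After the decision, we draw $m$ fresh rewards $X'_1,\dots,X'_m$ from $P$. An estimator $\theta$ may use all the data and additional randomization. It is *conditionally unbiased* over a family of reward laws if $\mathbb E[\theta\mid C]=\mu$ for each of them.

Throughout, $\Gamma$ denotes a universal constant whose value may change between occurrences.

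## 3. Monotonicity and the Price of Unbiasedness

We first recall the known sign result. Represent the experiment as a function of a table holding each arm's potential rewards, and let $N_k$ be the final number of draws from arm $k$.

**Proposition 1** (Shin et al., 2020). *If $\mathbf 1(C)/N_k$ is nondecreasing in each reward of arm $k$, then the sample mean of that arm, when integrable, has nonnegative bias given $C$. If it is nonincreasing, the bias is nonpositive.*

We need monotonicity only in the deciding round.

**Definition 1.** A decision event is *last-batch monotone* if, for every $j$ and $h$, the function $a_j(h,\cdot)$ is coordinatewise nondecreasing or coordinatewise nonincreasing.

The hypothesis of Proposition 1 implies this whenever round $J$ contains the final draws of arm $k$. Indeed, if $C_1,\dots,C_{j-1}$ have not occurred, then $C_j$ is the event $\{\mathbf 1(C)/N_k\ge1/(b_1+\dots+b_j)\}$.

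### 3.1 The Upper Bound

Pool the last batch with the fresh rewards, $V=(B_J,X'_1,\dots,X'_m)$. Call a permutation of $V$ *admissible* if its first $b_J$ entries, used in place of $B_J$, also give $a_J=1$. The identity is admissible. Define
$$\hat\theta=\text{the mean of the last $m$ entries, averaged over all admissible permutations.}$$

**Theorem 2.** *Let $m\ge1$. For every $P$ with a finite mean, $\mathbb E[\hat\theta\mid C]=\mu$, and $\operatorname{Var}(\hat\theta\mid C)\le\sigma^2/m$. Suppose in addition that $C$ is last-batch monotone.*

*(a) With $v^2=\max\{\mathbb E(X-\mu)^4,\,3\sigma^4\}$,*
$$\operatorname{Var}(\hat\theta\mid C)\le6v\;\mathbb E\left[\frac{1}{\sqrt{p_J\,m(m+b_J)}}\;\middle|\;C\right].$$

*(b) If $X-\mu$ is sub-Gaussian with variance proxy $s^2$, and there are at most $L$ rounds, each with batch size $b$, then*
$$\operatorname{Var}(\hat\theta\mid C)\le\Gamma s^2\sqrt{\frac{\log(3L/\mathbb P(C))}{m(m+b)}}.$$

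The proof shows how the sign of the bias helps. Monotonicity makes the correction applied to the pooled mean one-signed on every sample path. Its second moment can then be bounded by the conditional *bias* of a U-statistic, which is small.

The same proof applies to the mean of any monotone function of the rewards. In particular, the admissible permutations yield a conditionally unbiased estimate of the whole distribution function.

Enumerating the permutations is unnecessary. Averaging over $r$ independent admissible permutations, obtained by rejection sampling, preserves exact unbiasedness and adds at most $\sigma^2/(mr)$ to the variance.

Neither assumption in (a) can be dropped. First, take one round, $m=1$, Bernoulli$(1/b)$ rewards, and let $C$ be the event that the whole batch is zero. Given $C$, only the fresh draw is informative, so $v$ cannot be replaced by a multiple of $\sigma^2$. Second, without monotonicity the batch may improve on the fresh mean by only a constant factor.

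**Proposition 3.** *Consider one round of $b\ge4m$ draws from $N(\mu,1)$, with sum $S_1$. Let $C$ occur with probability $\{1+\cos(S_1/\sqrt m)\}/2$ given the data. Then $\mathbb P(C)>0.4$. Every estimator that is conditionally unbiased for all $\mu$ has conditional variance at least $1/(30m)$ at every $\mu$.*

### 3.2 The Lower Bound

**Definition 2.** In a *boundary test*, arm $k$ has $N(\mu,\sigma^2)$ rewards with known $\sigma$, drawn in at most $L<\infty$ batches of size $b$. Let $S_j$ be the sum of its first $j$ batches, and fix real numbers $c_0\ge0,c_1,\dots,c_L$. The arm is selected, and its sampling ends, at the first $j\ge1$ with $S_j\ge c_j$. Until then, an arbitrary rule decides whether it receives another batch. The event $C$ is that the arm is selected.

The arbitrary rule covers futility stopping and any adaptive allocation among several arms. We hold the other arms' laws fixed and treat their rewards as external randomness, so rounds count the batches of arm $k$.

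Let $V^*$ be the infimum of $\operatorname{Var}_\mu(\theta\mid C)$ over all estimators that are conditionally unbiased for Gaussian means in some open interval around $\mu$. The estimator may be tailored to $\mu$. Measure the slope of the boundary relative to the drift by
$$\varepsilon=\frac{\sqrt{m+b}}{\sigma b}\max_{1\le j\le L}|c_j-c_{j-1}-b\mu|.$$

**Theorem 4.** *For every boundary test, the following hold.*

*(a) If $m=0$, then $V^*=\infty$.*

*(b) If $1\le m<b/2$, every finite-variance estimator that is unbiased given $C$ is also unbiased given each $C_j$. If moreover $\varepsilon\le1$, then*
$$V^*\ge\frac{\sigma^2}{30\sqrt{mb}}.$$

*(c) If $\varepsilon\le1$, then for every $m$,*
$$V^*\ge\frac{(1-\Gamma\varepsilon)\,\sigma^2}{m+3b}.$$

Part (b) says that conditioning on the decision forces conditioning on the stopping time. This is a completeness property, and its marginal analogue is false (Liu and Hall, 1999).

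Part (c) uses the method of Barankin (1949). We combine likelihood ratios at complex parameter values into a solution of the heat equation that nearly vanishes along the whole boundary and has nearly unit spatial derivative there.

For linear boundaries, the obstruction persists when exact unbiasedness is relaxed.

**Proposition 5.** *Let $c_j=c_0+jb\bar\mu$ and $\mu_\pm=\bar\mu\pm\Delta/2$, where $\Delta>0$ and $\Delta^2(m+3b)\le2\sigma^2$. If an estimator has absolute conditional bias at most $\Delta/4$ at both $\mu_+$ and $\mu_-$, then its conditional variance at one of them is at least $\sigma^2/\{16(m+3b)\}$.*

This quantifies the classical fact that Brownian motions with opposite drifts have the same law up to hitting a level, conditionally on hitting it.

## 4. Applications

### 4.1 A Stopped Sequential Test

**Corollary 6.** *There is a universal $\varepsilon_0>0$ such that every boundary test with $m\ge1$ and $\varepsilon\le\varepsilon_0$ satisfies*
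$$\frac{\sigma^2}{30\sqrt{m(m+b)}}\le V^*\le\operatorname{Var}(\hat\theta\mid C)\le\frac{\Gamma\sigma^2}{\mathbb P(C)\sqrt{m(m+b)}}.$$

Thus, when $\mathbb P(C)$ is bounded below, the distribution-free estimator $\hat\theta$ is within a constant factor of the best Gaussian estimator. The constant does not depend on the number of looks.

For example, let $c_j=\sigma\sqrt n\,\gamma(jb/n)$, where $\gamma$ is Lipschitz with $\gamma(0)>0$, and let $\mu=O(\sigma/\sqrt n)$. This includes the O'Brien–Fleming boundary, Wald's linear boundary, and Robbins's normal mixture boundary tuned to sample size $n$. Then $\varepsilon=O(\sqrt{(m+b)/n})$. With $b=1$ and $m=o(n)$, Theorems 2 and 4 give
$$(1-o(1))\frac{\sigma^2}{m+3}\le V^*\le\frac{\sigma^2}{m}.$$
Discarding the entire experiment is therefore asymptotically optimal when $1\ll m\ll n$.

### 4.2 A Sequential Test for Two Arms

Suppose two Gaussian arms with variance $\sigma^2$ are sampled in pairs until the cumulative difference crosses an upper or a lower boundary. Let $C$ be the upper crossing. The lower boundary is then a futility rule. With $\mu_1+\mu_2$ held fixed, the pair sums are external randomness. Hence Corollary 6 applies to the estimation of $\mu_1-\mu_2$ from $m$ fresh pairs, with $2\sigma^2$ in place of $\sigma^2$.

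### 4.3 Best-Arm Identification

Let $\kappa$ be the chosen arm among $K$. Draw $m$ fresh rewards from that arm only, and let $\hat\theta_\kappa$ be its estimate. Write $\bar v$ for the largest value of $v$ among the arms.

**Corollary 7.** *In both settings below, $\mathbb E[\hat\theta_\kappa\mid\kappa=k]=\mu_k$ whenever $\mathbb P(\kappa=k)>0$.*

*(a) For sequential halving (Karnin et al., 2013) with budget $T$, put $b=\lfloor T/(2\lceil\log_2K\rceil)\rfloor$. Then*
$$\mathbb E(\hat\theta_\kappa-\mu_\kappa)^2\le\frac{9\bar v}{\sqrt{m(m+b)}}.$$

*(b) Consider any sampling rule with a fixed number of rounds that gives each arm at least $b$ draws in the last round. If $\kappa$ maximizes the sample mean, with ties broken by index, the same bound holds with $6\sqrt K$ in place of $9$.*

For sequential halving, one fresh draw thus removes the winner's conditional bias exactly, with mean squared error $O(\bar v\sqrt{(\log K)/T})$.

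## 5. Summary

The monotonicity that determines the sign of the conditional bias also makes the last batch usable for removing it. For Gaussian tests with slowly varying boundaries and non-negligible selection probability, all earlier batches together improve the variance by at most a constant factor.

Several questions remain open.

- Theorem 4 does not cover stopping rules based on pull counts, such as that of lil'UCB, or an adaptively chosen number of fresh draws.
- We do not know whether the factor $\sqrt{\log L}$ in Theorem 2(b) is necessary for some monotone design.
- For curved boundaries, our lower bound concerns exact unbiasedness. The full tradeoff between bias and variance is unknown.

# Supplementary Material

## A. Proofs

### A.1 Proof of Theorem 2

We use two classical facts.

- **Fact 1** (Joag-Dev and Proschan, 1983). A uniformly random permutation of a fixed vector is negatively associated. That is, nondecreasing functions of disjoint sets of its coordinates have nonpositive covariance.
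- **Fact 2** (Hoeffding, 1948). A U-statistic of order $m$ based on $n$ i.i.d. variables has variance at most $m/n$ times the variance of its kernel.

Fix $j$. Let $V_j=(B_j,X'_1,\dots,X'_m)$, with mean $\bar V_j$. Let $\mathcal E_j$ be generated by $H_j$ and the order statistics of $V_j$. Given $\mathcal E_j$, the vector $V_j$ is a uniform permutation of its entries. Writing $Z=\bar X'-\mu$, we therefore have
$$\hat\theta-\mu=\mathbb E[Z\mid\mathcal E_j,C_j]\ \text{ on }C_j,\qquad \bar V_j-\mu=\mathbb E[Z\mid\mathcal E_j].$$
Since $Z$ is independent of $C_j$, summing over $j$ proves unbiasedness. Jensen's inequality gives integrability and the bound $\sigma^2/m$.

**Part (a).** Condition on $H_j$, and suppose $a_j(H_j,\cdot)$ is nondecreasing. The other case is symmetric.

By Fact 1, the law of $Z$ given $(\mathcal E_j,C_j)$ is stochastically smaller than its law given $\mathcal E_j$. Given $\mathcal E_j$, couple variables $Z_1\le Z_0$ with these respective laws.

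Put $g(z)=z|z|$. For $z_1\le z_0$,
$$(z_0-z_1)^2\le2\{g(z_0)-g(z_1)\},$$
as one checks separately for equal and opposite signs. Let $U_j=\mathbb E[g(Z)\mid\mathcal E_j]$. On $C_j$,
$$(\bar V_j-\hat\theta)^2\le\mathbb E[(Z_0-Z_1)^2\mid\mathcal E_j]\le2\big\{U_j-\mathbb E[g(Z)\mid\mathcal E_j,C_j]\big\}.$$

Multiply by $\mathbf 1(C_j)$ and take expectations given $H_j$. Because $Z$ is independent of $(H_j,C_j)$, we get, in either monotone case,
$$\mathbb E[(\bar V_j-\hat\theta)^2\mathbf 1(C_j)\mid H_j]\le2\,\mathbb E\big[|U_j-\mathbb Eg(Z)|\,\mathbf 1(C_j)\mid H_j\big].\tag{2}$$

The centered mean of $n$ rewards has fourth moment at most $v^2/n^2$. Given $H_j$, the variable $U_j$ is a U-statistic of order $m$ in $m+b_j$ variables. Fact 2 gives
$$\operatorname{Var}(U_j\mid H_j)\le\frac m{m+b_j}\,\mathbb EZ^4\le\frac{v^2}{m(m+b_j)}.$$

Set $w_j=v\sqrt{\mathbb P(C_j\mid H_j)/\{m(m+b_j)\}}$. By Cauchy–Schwarz, (2) is at most $2w_j$. Likewise,
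$$\mathbb E[(\bar V_j-\mu)^2\mathbf 1(C_j)\mid H_j]\le\frac{v\sqrt{\mathbb P(C_j\mid H_j)}}{m+b_j}\le w_j.$$
Minkowski's inequality now yields
$$\mathbb E[(\hat\theta-\mu)^2\mathbf 1(C_j)\mid H_j]\le(1+\sqrt2)^2w_j\le6w_j.$$

Finally, $b_j$ is $\mathcal F_{j-1}$-measurable, so Jensen's inequality gives
$$\mathbb Ew_j\le v\,\mathbb E\sqrt{\frac{p_j}{m(m+b_j)}}=v\,\mathbb E\frac{\mathbf 1(C_j)}{\sqrt{p_j\,m(m+b_j)}}.\tag{3}$$
Sum over $j$ and divide by $\mathbb P(C)$.

**Part (b).** Put $r=\lfloor(m+b)/m\rfloor$ and $h=\log(3L/\mathbb P(C))$. Since $r\ge(m+b)/(2m)$, it suffices to bound the variance by $\Gamma s^2\sqrt{h/r}/m$. If $h>r$, this follows from the bound $\sigma^2/m$. Assume $h\le r$, and supply fictitious batches for unplayed rounds.

The variable $g(Z)$ is sub-exponential with scale $\Gamma s^2/m$. The statistic $U_j$ is an average, over permutations, of means of $r$ independent copies of $g(Z)$. Convexity gives
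$$\mathbb Ee^{t|U_j-\mathbb Eg(Z)|}\le2\exp\{\Gamma t^2s^4/(rm^2)\},\qquad 0\le t\le rm/(\Gamma s^2).$$
For any variables $W_1,\dots,W_L$, Jensen's inequality gives
$$\exp(\mathbb E[W_J\mid C])\le\sum_j\mathbb Ee^{W_j}/\mathbb P(C).$$
Apply this to $W_j=t|U_j-\mathbb Eg(Z)|$ with $t=m\sqrt{rh}/(\Gamma s^2)$. By (2),
$$\mathbb E[(\bar V_J-\hat\theta)^2\mid C]\le\Gamma s^2\sqrt{h/r}/m.$$

Next apply it to $W_j=(m+b)(\bar V_j-\mu)^2/(4s^2)$, for which $\mathbb Ee^{W_j}\le\sqrt2$. This gives
$$\mathbb E[(\bar V_J-\mu)^2\mid C]\le\frac{4s^2h}{rm}\le\frac{4s^2}m\sqrt{h/r}.$$
Combining the two bounds completes the proof. ∎

### A.2 Proof of Theorem 4

Center and scale the rewards and the boundary so that $\mu=0$ and $\sigma=1$. Then $|c_j-c_{j-1}|\le\varepsilon b/\sqrt{m+b}$.

Let $F\sim N(0,m)$ be the sum of the fresh rewards. On $C$, put
$$n=Jb+m,\qquad S=S_J+F,\qquad R=S_J-c_J\ge0,\qquad Y=R+F.$$
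Given $C$, the variables $R$ and $F$ are independent.

**The unbiasedness identity.** Let $\theta$ be conditionally unbiased with $\mathbb E[\theta^2\mid C]<\infty$. On $C$, the likelihood ratio of mean $\lambda$ to mean $0$ is $e^{\lambda S-\lambda^2n/2}$. Thus
$$\mathbb E[\theta\,e^{\lambda S-\lambda^2n/2}\mid C]=\lambda\,\mathbb E[e^{\lambda S-\lambda^2n/2}\mid C]\tag{4}$$
on an interval. Since $n$ is bounded and $S$ has Gaussian tails, both sides are entire in $\lambda$. Hence (4) holds for all $\lambda\in\mathbb C$.

**The overshoot.** Let $G$ be standard normal, with density $\phi$ and distribution function $\Phi$. Given the past and $C_j$, the variable $R/\sqrt b$ has the law of $G-d$ given $G\ge d$, where
$$d=\frac{c_j-S_{j-1}}{\sqrt b}\ge\frac{c_j-c_{j-1}}{\sqrt b}.$$
The normal hazard rate is increasing, so this law decreases stochastically in $d$.

If $\varepsilon\le1$, then $d\ge-1$. In that case $R/\sqrt b$ is stochastically smaller than a variable with density $\phi(x-1)/\Phi(1)$ on $[0,\infty)$. Consequently,
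$$\mathbb E[R^2\mid C]\le3b,\qquad \mathbb E[e^{R^2/(4b)}\mid C]\le\Gamma,\qquad \mathbb P(R\le\sqrt m\mid C)\ge0.28\sqrt{m/b},\tag{5}$$
where the last inequality requires $m\le b$.

**Part (b).** The argument works for any real $m\in(0,b/2)$, with $F\sim N(\lambda m,m)$ under mean $\lambda$. Define the entire functions
$$\Psi_j(\lambda)=\mathbb E[(\theta-F/m)\,e^{\lambda S}\,\mathbf 1(C_j)].$$
Both $\theta$ and $F/m$ satisfy (4), so
$$\sum_{j=1}^L\Psi_j(\lambda)\,e^{-\lambda^2jb/2}=0.\tag{6}$$

We claim that every $\Psi_j$ vanishes. Let $M$ denote constants depending on $\theta$ and the design. By Cauchy–Schwarz, $|\Psi_j(\lambda)|\le Me^{M|\lambda|^2}$, and $\Psi_j$ is bounded on the imaginary axis. Since $S\ge c_j+F$ on $C_j$, we also have
$$|\Psi_j(-t)|\le Me^{-tc_j+mt^2}\qquad(t\ge0).$$
Suppose $j$ is the least index with $\Psi_j\not\equiv0$. Then (6) gives
$$|\Psi_j(-t)|\le M\exp\{Mt-(b/2-m)t^2\}.\tag{7}$$

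The map $z=\lambda^2$ sends the quadrant $\{\operatorname{Re}\lambda\le0\le\operatorname{Im}\lambda\}$ onto the closed lower half-plane. There $f(z)=\Psi_j(\lambda)$ is continuous, holomorphic in the interior, of exponential type, and bounded on the real line. A nonzero function with these properties satisfies
$$\int_{\mathbb R}\frac{\log|f(x)|}{1+x^2}\,dx>-\infty$$
(Koosis, 1988, Chapter III). But (7) makes this integral $-\infty$. This proves the claim, and hence unbiasedness given each $C_j$.

Now multiply $\Psi_j(-1/\sqrt m)=0$ by $e^{c_j/\sqrt m}$ and sum over $j$. With $q=\mathbb E[e^{-R/\sqrt m}\mid C]$, we obtain
$$\mathbb E[\theta e^{-Y/\sqrt m}\mid C]=\mathbb E[(F/m)e^{-Y/\sqrt m}\mid C]=-q\sqrt{e/m}.$$
Since $\mathbb E[e^{-2Y/\sqrt m}\mid C]\le e^2q$, Cauchy–Schwarz gives
$$\mathbb E[\theta^2\mid C]\ge\frac q{em}\ge\frac{\mathbb P(R\le\sqrt m\mid C)}{e^2m}.\tag{8}$$
By (5), this is at least $1/(30\sqrt{mb})$ when $\varepsilon\le1$.

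**Part (a).** An estimator that uses no fresh data satisfies (8) for every real $m\in(0,b/2)$. For a fixed boundary, $d$ is bounded below. Hence $\mathbb P(R\le\sqrt m\mid C)$ is at least a positive multiple of $\sqrt m$ for small $m$. Letting $m\downarrow0$ contradicts finite variance.

**Part (c).** Divide all times by $m+b$, divide all sums by $\sqrt{m+b}$, and multiply $\theta$ by $\sqrt{m+b}$. This preserves (4) and (5), so we may assume $m+b=1$.

Choose an $\varepsilon$-Lipschitz function $c:\mathbb R\to\mathbb R$ with $c(jb+m)=c_j$. Then $Y=S-c(n)$, and (5) gives
$$\mathbb E[Y^2\mid C]\le m+3b,\qquad \mathbb E[e^{Y^2/8}\mid C]\le\Gamma.\tag{9}$$

*Step 1: a solution of the heat equation localized in time.* Define
$$Q(t,x)=\frac1{2\pi}\int_{\mathbb R}e^{-\omega^2/2+i\omega t}\,\frac{\sinh(\lambda x)}\lambda\,d\omega,\qquad\lambda^2=-2i\omega.$$
The integrand is entire in $\omega$, because $\sinh(\lambda x)/\lambda$ is even in $\lambda$.

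Shift the contour by $\omega\mapsto\omega+it$. The exponential factor becomes $e^{-\omega^2/2-t^2/2}$, and now $|\lambda|^2\le2(|\omega|+|t|)$. Using $|\lambda x|\le x^2/32+8|\lambda|^2$, we obtain
$$|\partial_xQ(t,x)|+|\partial_x^2Q(t,x)|\le\Gamma e^{x^2/32-t^2/4}.\tag{10}$$
Since $Q(t,0)=0$, the function $|Q|$ obeys the same bound multiplied by $|x|$. Fourier inversion at $\omega=0$ gives
$$\int Q(t,x)\,dt=x,\qquad\int\partial_xQ(t,x)\,dt=1.\tag{11}$$

*Step 2: superposition along the boundary.* Put
$$u(t,x)=\int_{\mathbb R}Q(t-s,\,x-c(s))\,ds,\qquad y=x-c(t).$$
By (11),
$$u(t,x)-y=\int\big\{Q(r,\,y+c(t)-c(t-r))-Q(r,y)\big\}\,dr.$$
The same formula holds for $\partial_xu-1$, with $\partial_xQ$ in place of $Q$.

We have $|c(t)-c(t-r)|\le\varepsilon|r|$ and $\varepsilon\le1$. By (10), both integrands are therefore at most $\Gamma\varepsilon|r|\exp(y^2/16+r^2/16-r^2/4)$ in absolute value. Hence
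$$|u(t,x)-y|+|\partial_xu(t,x)-1|\le\Gamma\varepsilon\,e^{y^2/16}.\tag{12}$$

*Step 3: the variance bound.* Equation (4) says that
$$\mathbb E[\theta\,w(n,S)\mid C]=\mathbb E[\partial_xw(n,S)\mid C]\tag{13}$$
for $w(t,x)=e^{\lambda x-\lambda^2t/2}$. Combining the cases $\pm\lambda$, with $\lambda^2=-2i\omega$, gives (13) for
$$w(t,x)=e^{i\omega(t-s)}\sinh\{\lambda(x-c(s))\}/\lambda.$$

Integrate against $e^{-\omega^2/2}d\omega/(2\pi)$. Fubini's theorem applies because $\theta$ is square integrable and $\mathbb E[e^{2|\lambda||S|}\mid C]\le Me^{M|\omega|}$. Then integrate over $s$, which is justified by (9) and (10). This proves (13) for $w=u$.

By (9), (12) and Cauchy–Schwarz,
$$1-\Gamma\varepsilon\le\big|\mathbb E[\theta\,u(n,S)\mid C]\big|\le\mathbb E[\theta^2\mid C]^{1/2}\big(\sqrt{m+3b}+\Gamma\varepsilon\big).$$
Since $m+3b\ge1$, it follows that $\mathbb E[\theta^2\mid C]\ge(1-\Gamma\varepsilon)/(m+3b)$. Undoing the scaling proves (c). ∎

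### A.3 Proofs of Propositions 3 and 5

**Proposition 3.** We may assume that $\theta$ has finite conditional variance at $\mu$. Let $F$ be the centered fresh sum and $W=S_1/\sqrt m$. The sample size is fixed, so analytic continuation as in (4) gives
$$\mathbb E[(\theta-\mu-F/m)\,e^{\lambda(S_1+F)}\mid C]=0\qquad(\lambda\in\mathbb C).$$
Take $\lambda=\pm i/\sqrt m$ and integrate by parts in $F$. This yields
$$\mathbb E[(\theta-\mu)\sin(W+F/\sqrt m)\mid C]=(em)^{-1/2}\,\mathbb E[\cos W\mid C].$$

Since $\operatorname{Var}W\ge4$, we have $|\mathbb E\cos W|\le e^{-2}$ and $\mathbb E\cos^2W\ge(1-e^{-8})/2$. Hence $0.43\le\mathbb P(C)\le0.57$ and $\mathbb E[\mathbf 1(C)\cos W]\ge0.18$. By Cauchy–Schwarz, the conditional variance is at least $(0.18/0.57)^2/(em)>1/(30m)$. ∎

**Proposition 5.** Take $\sigma=1$. On $C$, the likelihood ratio of $\mu_-$ to $\mu_+$ for the test data is $e^{-\Delta(c_0+R)}$. Let $D$ be the Kullback–Leibler divergence between the laws of all the data given $C$, with expectation taken under $\mu_+$. Then
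$$D=\frac{m\Delta^2}2+\Delta\,\mathbb E_+[R\mid C]+\log\mathbb E_+[e^{-\Delta R}\mid C]\le\frac{\Delta^2(m+3b)}2\le1.$$
Here we used $\log y\le y-1$, the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and the first bound in (5). That bound applies because $d\ge-\Delta\sqrt b/2\ge-1$.

We now use a known two-point inequality (Nishiyama, 2020), whose proof is short. Let $f_\pm$ be the square roots of the two conditional densities. By Jensen's inequality, $\beta=\langle f_+,f_-\rangle\ge e^{-D/2}$. Let $e_\pm$ and $s_\pm$ be the conditional means and standard deviations of $\theta$. Since $(\theta-e_\pm)f_\pm$ is orthogonal to $f_\pm$,
$$|e_+-e_-|\,\beta=\big|\langle f_+,(\theta-e_-)f_-\rangle-\langle(\theta-e_+)f_+,f_-\rangle\big|\le(s_++s_-)\sqrt{1-\beta^2}.$$

By assumption $|e_+-e_-|\ge\Delta/2$. Also $e^D-1\le2D$. Therefore
$$\max(s_+^2,s_-^2)\ge\frac{\Delta^2}{16(e^D-1)}\ge\frac1{16(m+3b)}.\qquad∎$$

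### A.4 Proofs of Corollaries 6 and 7

**Corollary 6.** Choose $\varepsilon_0\le1$ so that $\Gamma\varepsilon_0\le1/2$ in Theorem 4(c). For $m<b/2$, the lower bound follows from Theorem 4(b). For $m\ge b/2$, it follows from Theorem 4(c), because $m+3b\le5\sqrt{m(m+b)}$.

A boundary test is last-batch monotone. By Theorem 2(a) and (3), it remains to show that $\sum_j\mathbb E\sqrt{p_j}\le\Gamma$.

Let $\delta_j=(c_j-S_j)/(\sigma\sqrt b)$. Then $\delta_j=\delta_{j-1}+\eta_j-G_j$, where $|\eta_j|\le1$ and the $G_j$ are independent standard normals. For an integer $r\ge1$, let $T_r$ count the played rounds $j$ with $\delta_{j-1}\le r$.

Starting from any such round, the test ends within $r$ rounds if the next $r$ values of $G_j$ all exceed $2$. This has probability $\Phi(-2)^r$. Grouping the visits into blocks of $r$ rounds gives $\mathbb ET_r\le r\,\Phi(-2)^{-r}$.

If $r-1\le\delta_{j-1}\le r$, then $p_j\le\Phi(2-r)$. Therefore
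$$\sum_j\mathbb E\sqrt{p_j}\le\sum_{r\ge1}r\,\Phi(-2)^{-r}\sqrt{\Phi(2-r)}<\infty.\qquad∎$$

**Corollary 7.** In both settings, $\{\kappa=k\}$ is decided in the last round and is nondecreasing in the last batch of arm $k$. Let $p^{(k)}$ be its probability given the earlier rounds. Theorem 2 gives unbiasedness. Summing its variance bound over $k$, and using (3), gives
$$\mathbb E(\hat\theta_\kappa-\mu_\kappa)^2\le\frac{6\bar v}{\sqrt{m(m+b)}}\;\mathbb E\sum_k\sqrt{p^{(k)}}.$$
Since $\sum_kp^{(k)}=1$, the last sum is at most $\sqrt K$. In sequential halving only the two finalists contribute, so it is at most $\sqrt2$, and $6\sqrt2<9$. ∎
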